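\documentclass[preprint]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bX}{\bm{X}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\lex}{\phi^{\mathrm{lex}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\theoremstyle{remark}
\newtheorem{convention}{Convention}

\begin{document}

\begin{frontmatter}

\title{Sample Complexity of Values for Information Decomposition of Binary Variables}
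\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Information Attribution splits the mutual information between $n$ inputs and a target among the sets of inputs. It applies the hierarchical value to a coalitional game determined by the joint distribution, and any other random-order value would also give a nonnegative decomposition. We show that this choice has an exponential effect on the amount of data needed. Let the inputs and the target be binary, and require every term of the decomposition within a fixed error below half a bit, for every joint distribution. Then the hierarchical value needs $2^{2^{n+o(n)}}$ independent samples, although the distribution itself can be learned from $O(2^n)$ samples. The lower bound holds for every estimator and already for a single term. By contrast, we exhibit a symmetric random-order value, the lexicographic value, for which $O(n^22^n)$ samples suffice. Every sharing value, and so every random-order value, needs between $\Omega(n2^n)$ and $2^{O(n2^n)}$ samples. Thus the two values lie at the opposite ends of the possible range.
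\end{abstract}

\end{frontmatter}

\section{Introduction}
Cooperative game theory offers a systematic way to divide predictive power among the variables of a statistical model. The method SAGE \cite{Covert} does this for individual features by means of the Shapley value. Information Attribution, introduced by Ay, Polani, and Virgo \cite{APV}, goes further and assigns a nonnegative share of the mutual information to every \emph{set} of features. The shares are given by the hierarchical value of Faigle and Kern \cite{FK} in a game built from maximum entropy distributions.

Kroupa, Vannucci, and Votroubek \cite{KVV} placed this method in a general framework of random-order values and sharing values over a boolean algebra of players. Their work leaves two questions. Many values solve the decomposition problem, so which one should be used? And since exact evaluation looks out of reach, how well can the values be approximated? They raise the second question for a known distribution. In applications the distribution is known only through observations, and an approximation problem appears before any computation starts:
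\begin{quote}
How many observations are needed to determine the information decomposition, and how does this number depend on the value?
\end{quote}
We answer this for binary variables, in the worst case over distributions. The answer bears on the first question too. The hierarchical value is essentially the hardest sharing value to estimate, while another value with the same basic axioms is essentially the easiest.

We fix the setting in Section~\ref{sec:assum} and define the estimation problem in Section~\ref{sec:problem}. The results are stated in Section~\ref{sec:results}. The methods and the related work are discussed in Section~\ref{sec:outline}.

\subsection{The assumptions}\label{sec:assum}
The \emph{input} vector $\bX=(X_1,\dots,X_n)$ takes values in $\calX=\{0,1\}^n$ and the \emph{target} $Y$ takes values in $\{-1,1\}$. Their joint distribution $p$ is arbitrary. Information is measured in bits.

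Let $V=\{1,\dots,n\}$. The players, called \emph{predictors}, are the subsets of $V$. They form a boolean algebra $P$. The \emph{coalitions} are the down-sets of $P$, and $\calD$ is the set of all coalitions. By $\langle A\rangle$ we denote the coalition of all subsets of $A$. For a nonempty $\calS\in\calD$, let $p^{\calS}$ maximize the entropy among the distributions which have the same marginals as $p$ on $\bX$ and on $(\bX_A,Y)$ for all $A\in\calS$. The game of Information Attribution is
\[
v_p(\calS)=D(p^{\calS}\parallel p_{\bX}p_Y),\qquad v_p(\emptyset)=0.
\]
It is monotone and $v_p(P)=I(\bX;Y)\le 1$.

For a linear extension $\pi$ of $P$, let $\calS_\pi(A)$ consist of $A$ and all the predictors preceding it. A \emph{random-order value} has the form
\[
\phi_A(v)=\E\bigl[v(\calS_\pi(A))-v(\calS_\pi(A)\setminus\{A\})\bigr],\qquad A\in P,
\]
where $\pi$ is a random linear extension whose distribution does not depend on the game $v$. The numbers $\phi_A(v_p)$ are nonnegative and sum to $I(\bX;Y)$. The \emph{hierarchical value} $\psi$ corresponds to the uniform distribution of $\pi$.

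The \emph{Harsanyi dividends} $\hat v$ are determined by $v(\calS)=\sum_{\calT\subseteq\calS}\hat v(\calT)$, where $\calS,\calT\in\calD$. A \emph{sharing value} has the form
\[
\phi_A(v)=\sum_{\emptyset\ne\calS\in\calD}q(\calS,A)\,\hat v(\calS),
\]
where each $q(\calS,\cdot)$ is a fixed probability distribution on the maximal elements of $\calS$. Every random-order value is a sharing value \cite[Proposition 3]{KVV}.

\subsection{Estimation problem}\label{sec:problem}
\begin{definition}
Let $\phi$ be a value and $\epsilon>0$. The \emph{sample complexity} $M_n(\phi,\epsilon)$ is the least $M$ for which there is an estimator $\widetilde\phi\in\R^P$, depending on $M$ independent observations from $p$, such that
\[
\Pr\Bigl[\max_{A\in P}|\widetilde\phi_A-\phi_A(v_p)|\le\epsilon\Bigr]\ge\tfrac23\qquad\text{for every $p$.}
\]
\end{definition}
No restriction is placed on the computational cost of the estimator. For comparison, at any fixed accuracy the distribution $p$ can be learned in total variation from $O(2^n)$ observations, and $I(\bX;Y)$ can be estimated from $O(2^n/n)$ observations \cite{VV}.

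\subsection{Main results, briefly}\label{sec:results}
We will compare the hierarchical value with the following one.

\begin{definition}\label{def:lex}
For a permutation $\sigma$ of $V$, let $\pi_\sigma$ list the predictors $A$ in the increasing order of $\sum_{i\in A}2^{\sigma(i)}$. The \emph{lexicographic value} $\lex$ is the random-order value given by $\pi_\sigma$ with $\sigma$ uniformly distributed.
\end{definition}

Being a random-order value, $\lex$ satisfies Linearity, Efficiency, Positivity, and Null player axiom in the sense of \cite{KVV}. Averaging over $\sigma$ gives Symmetry.

\begin{theorem}\label{thm:main}
Let the inputs and the target be binary, and fix $0<\epsilon<\frac12$. The following holds for all sufficiently large $n$.
\begin{enumerate}
\item Every sharing value $\phi$ satisfies $\frac14n2^n\le M_n(\phi,\epsilon)\le 2^{O(n2^n)}$.
\item The lexicographic value satisfies $M_n(\lex,\epsilon)\le Cn^22^n\epsilon^{-2}\log_2(1/\epsilon)$, where $C$ is an absolute constant.
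\item The hierarchical value satisfies $M_n(\psi,\epsilon)\ge 2^{2^{\,n-O(n^{9/10})}}$.
\end{enumerate}
In particular,
\[
M_n(\lex,\epsilon)=2^{n+o(n)}\qquad\text{and}\qquad M_n(\psi,\epsilon)=2^{2^{n+o(n)}}.
\]
\end{theorem}

Both upper bounds are attained by applying the value to the game of the empirical distribution. The range of $\epsilon$ cannot be enlarged, since the constant $\frac12$ estimates every $\psi_A(v_p)$ within $\frac12$. The third assertion comes from an instability of Information Attribution which does not involve sampling.

\begin{theorem}\label{thm:unstable}
For all sufficiently large $n$ there are a predictor $A_0$ and distributions $p,p'$ on $\{0,1\}^n\times\{-1,1\}$, at total variation distance at most $2^{-2^{\,n-O(n^{9/10})}}$, such that
\[
\psi_{A_0}(v_p)=o(1)\qquad\text{and}\qquad\psi_{A_0}(v_{p'})=1-o(1).
\]
\end{theorem}

Thus a doubly exponentially small perturbation decides whether one predictor is credited with almost none or almost all of the information.

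\subsection{Outline and methodology}\label{sec:outline}
We are not aware of earlier bounds on the sample complexity of Information Attribution. The hardness results in \cite{FK} and the discussion in \cite{KVV} concern the cost of evaluating a value in a given game.

The closest work on stability is by Straszak and Vishnoi \cite{SV}. They prove that maximum entropy distributions are stable when the marginal polytope has facets with small integer coefficients. They also use the ill-conditioned matrices of Alon and V\~u \cite{AV} to show that dual solutions may otherwise be very large. In Section~\ref{sec:games} we write $v_p$ in terms of logistic regression and give a stability criterion of a similar nature. It is then applied to sharing values and to the lexicographic value in Section~\ref{sec:values}. The lexicographic coalitions arise by adding ghost vertices and taking Lawrence liftings, two operations which preserve unimodularity; see Bernstein and Sullivant \cite{BS}. We need a quantitative form of this recursion.

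The main work is the proof of Theorem~\ref{thm:unstable}. We borrow the idea of forcing large coefficients by a long chain of doublings from lower bounds on the weights of threshold functions \cite{Hastad,Pod13}. In particular, Podolskii \cite{Pod13} proved the bound $2^{\Omega(2^{2n/5})}$ for polynomials of the least possible degree. Weight bounds which survive an increase of the degree were obtained for functions of constant threshold degree in \cite{Beigel,Pod08}. These bounds do not suffice here, for the following reasons.
\begin{itemize}
\item The hierarchical value is an average over linear extensions, so one unstable coalition need not affect it. We show that a random linear extension lists the predictors approximately by size, and we make the instability persist over a whole interval of sizes.
\item The optimal exponent requires a chain of $2^{n-o(n)}$ doublings, so the chain must pass through a $2^{-o(n)}$ fraction of the cube.
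\item Almost the entire bit of information has to move, and it has to arrive at one prescribed predictor.
\end{itemize}
The construction meeting these requirements is in Section~\ref{sec:constr}, with one coding lemma postponed to \ref{a:code}. Section~\ref{sec:concl} discusses the scope of the results and some open problems.

\section{Coalitional Games of Binary Variables}\label{sec:games}
We write $N=2^n$ and $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$. For $\calS\in\calD$, let $\calF_{\calS}$ be the linear span of $\{\chi_A\mid A\in\calS\}$. Since $\calS$ is a down-set, $\calF_{\calS}$ contains every function of $x_A$ with $A\in\calS$. Its orthogonal complement in $\R^{\calX}$ is denoted by $\calF_{\calS}^\perp$.

\subsection{Logistic form of the game}
Put $\ell(\theta)=\log_2(1+2^{-\theta})$. This function is positive, convex, and decreasing. It satisfies $\ell(0)=1$ and $\ell(-\theta)-\ell(\theta)=\theta$. Hence
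\begin{equation}\label{eq:ell}
|\theta|\le\ell(\theta)+\ell(-\theta)\le|\theta|+2 .
\end{equation}
For any nonnegative function $p$ on $\calX\times\{-1,1\}$, define
\[
L_p(\calS)=\inf_{f\in\calF_{\calS}}\sum_{x,y}p(x,y)\,\ell(yf(x)).
\]
Then $L_p(\calS)$ is nonincreasing in $\calS$, and it is nondecreasing and positively homogeneous in $p$. If $p$ is a probability distribution, then $0\le L_p(\calS)\le1$.

For $s,t\ge0$, let
\[
\eta(s,t)=\inf_{\theta\in\R}\bigl(s\ell(\theta)+t\ell(-\theta)\bigr)=s\log_2\frac{s+t}{s}+t\log_2\frac{s+t}{t}.
\]
The function $\eta$ is continuous, concave, and nondecreasing in both arguments. The next lemma is the standard duality between maximum entropy and logistic regression; cf.\ \cite{BDD}.

\begin{lemma}\label{lem:dual}
Let $a(x)=p(x,1)$ and $b(x)=p(x,-1)$. Then
\begin{equation}\label{eq:dual}
L_p(\calS)=\max\Bigl\{\sum_x\eta\bigl(a(x)+c(x),b(x)-c(x)\bigr)\Bigm| c\in\calF_{\calS}^\perp,\ -a\le c\le b\Bigr\}.
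\end{equation}
If $p$ is a probability distribution and $\calS\neq\emptyset$, then $v_p(\calS)=L_p(\{\emptyset\})-L_p(\calS)$.
\end{lemma}

\begin{proof}
For numbers $a,b\ge0$ and $-a\le c\le b$ we have
\[
\eta(a+c,b-c)+c\theta\le a\ell(\theta)+b\ell(-\theta),
\]
with equality when $a+c=(a+b)/(1+2^{-\theta})$. Therefore
\[
L_p(\calS)=\inf_{f\in\calF_{\calS}}\ \max_{-a\le c\le b}\ \sum_x\Bigl(\eta\bigl(a(x)+c(x),b(x)-c(x)\bigr)+c(x)f(x)\Bigr).
\]
The sum is linear in $f$, and it is concave and continuous in $c$ on a compact box. Interchanging the infimum and the maximum by the minimax theorem gives \eqref{eq:dual}.

The distributions with the marginals prescribed by $\calS$ are exactly the functions $p(x,y)+yc(x)$ with $c$ as in \eqref{eq:dual}, and the sum in \eqref{eq:dual} is their conditional entropy $H(Y\mid\bX)$. They all have the same marginals on $\bX$ and on $Y$. Hence $v_p(\calS)=H(Y)-L_p(\calS)$ and $H(Y)=L_p(\{\emptyset\})$.
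\end{proof}

\subsection{Stability of coalitions}
For $t\in\R$ and $\delta>0$, write $[t]_\delta=\sgn(t)\max(|t|-\delta,0)$.

\begin{definition}
A \emph{$\delta$-trimming} of $c\in\calF_{\calS}^\perp$ is a vector $c'\in\calF_{\calS}^\perp$ such that $c'(x)$ lies between $0$ and $[c(x)]_\delta$ for all $x$. A coalition $\calS$ is \emph{$\kappa$-stable} if, for all $\delta>0$, every $c\in\calF_{\calS}^\perp$ has a $\delta$-trimming $c'$ with $\|c-c'\|_1\le\kappa\delta$.
\end{definition}

\begin{proposition}\label{pro:plugin}
Let $\kappa\ge N$ and $0<\gamma<1$. Let $\widetilde p$ be the empirical distribution of
\[
M\ge4(n+3)\,\kappa\,\gamma^{-2}\log_2(4/\gamma)
\]
independent observations from $p$. With probability at least $\frac23$, the inequality $|L_{\widetilde p}(\calS)-L_p(\calS)|\le7\gamma$ holds for all $\kappa$-stable coalitions $\calS$ simultaneously.
\end{proposition}

\begin{proof}
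Put $\delta=\gamma/(2\kappa\log_2(4/\gamma))$. First, we show that
\begin{equation}\label{eq:add}
L_{p+\delta}(\calS)\le L_p(\calS)+3\gamma
\end{equation}
for every probability distribution $p$ and every $\kappa$-stable $\calS$, where $\delta$ is added to each value of $p$.

Let $\Theta=\log_2(1/\gamma)$. Restricting $\theta$ to $[-\Theta,\Theta]$ raises the infimum defining $\eta(s,t)$ by at most $(s+t)\ell(\Theta)\le2\gamma(s+t)$. By \eqref{eq:ell}, for all $z\ge0$,
\begin{equation}\label{eq:eta}
\eta(s+z,t+z)\le\eta(s,t)+2\gamma(s+t)+z\log_2(4/\gamma).
\end{equation}
Let $c$ attain the maximum \eqref{eq:dual} for $p+\delta$, and let $c'$ be a $\delta$-trimming of $c$ with $\|c-c'\|_1\le\kappa\delta$. Since $-a-\delta\le c\le b+\delta$, we have $-a\le c'\le b$. At each $x$ apply \eqref{eq:eta} with
\[
s=a+c',\qquad t=b-c',\qquad z=\delta+|c-c'|.
\]
The left-hand side is at least $\eta(a+\delta+c,b+\delta-c)$. The numbers $s+t$ sum to $1$ and the numbers $z$ sum to at most $2\kappa\delta$. Summation over $x$ proves \eqref{eq:add}.

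By Bernstein's inequality, each pair $(x,y)$ satisfies
\[
|\widetilde p(x,y)-p(x,y)|\le\sqrt{\frac{2(n+3)p(x,y)}{M}}+\frac{2(n+3)}{3M}\le\gamma p(x,y)+\frac{2(n+3)}{\gamma M}
\]
except with probability at most $2e^{-n-3}$. The last fraction is at most $\delta$. There are $2^{n+1}$ pairs, so with probability at least $\frac23$ we have both $\widetilde p\le(1+\gamma)(p+\delta)$ and $(1-\gamma)p\le\widetilde p+\delta$. Applying \eqref{eq:add} to $p$ and to $\widetilde p$, we get
\[
L_{\widetilde p}(\calS)\le(1+\gamma)(L_p(\calS)+3\gamma)\le L_p(\calS)+7\gamma,\qquad L_p(\calS)\le L_{\widetilde p}(\calS)+4\gamma.\qedhere
\]
\end{proof}

\section{Values}\label{sec:values}
\subsection{Sharing values}
The following bound is a standard proximity argument with elementary vectors, that is, nonzero vectors of minimal support in a linear space \cite{Rock}.

\begin{lemma}\label{lem:all}
Every coalition is $N^{2+N/2}$-stable.
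\end{lemma}

\begin{proof}
Every $c\in\calF_{\calS}^\perp$ is a sum of at most $N$ elementary vectors $c_i$ of $\calF_{\calS}^\perp$ whose nonzero entries have the same signs as those of $c$. Let $\mu_i$ be the least nonzero absolute value of an entry of $c_i$. The space $\calF_{\calS}^\perp$ is the kernel of a $\pm1$ matrix with $N$ columns, so Cramer's rule and Hadamard's inequality give $\|c_i\|_\infty\le N^{N/2}\mu_i$. Put $c'=\sum_i\max(1-\delta/\mu_i,0)\,c_i$. The nonzero entries of $c'$ have the signs of $c$, and
\[
|c'(x)|\le\sum_i\max(|c_i(x)|-\delta,0)\le\max(|c(x)|-\delta,0).
\]
Thus $c'$ is a $\delta$-trimming, and $\|c-c'\|_1\le\sum_i\delta\|c_i\|_1/\mu_i\le N^{2+N/2}\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Each Harsanyi dividend is a linear combination of the worths with coefficients in $\{0,\pm1\}$; see \cite[Section 2.2]{KVV}. Since $|\calD|\le2^N$, every sharing value satisfies
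\[
|\phi_A(v)-\phi_A(v')|\le4^N\max_{\calS\in\calD}|v(\calS)-v'(\calS)|.
\]
The upper bound follows from Lemmas~\ref{lem:dual} and~\ref{lem:all} and Proposition~\ref{pro:plugin} with $\gamma=4^{-N}\epsilon/14$.

For the lower bound, let $n\ge3$. The predictor $V$ belongs only to the coalition $P$, where it is the unique maximal element. Hence
\[
\phi_V(v_p)=\hat v_p(P)=L_p(P\setminus\{V\})-L_p(P).
\]
Let $Y=\chi_V(\bX)$, where $\bX$ is uniform on $\calX$ under $p_*$ and uniform on $\calX\setminus\{x\}$ under $p_x$. In both cases $L(P)=0$. Under $p_*$ we have $\E[Yf(\bX)]=0$ for all $f\in\calF_{P\setminus\{V\}}$, so $\phi_V(v_{p_*})=1$ by Jensen's inequality. The function $\chi_V-N\chi_V(x)\mathbf 1_{\{x\}}$ belongs to $\calF_{P\setminus\{V\}}$ and equals $Y$ almost surely under $p_x$. Its large multiples show that $\phi_V(v_{p_x})=0$.

An estimator with error $\epsilon<\frac12$ therefore forces the total variation distance between $p_*^{\otimes M}$ and $\frac1N\sum_xp_x^{\otimes M}$ to be at least $\frac13$. The density of the latter distribution with respect to the former is
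\[
R=\frac1N\Bigl(1-\frac1N\Bigr)^{-M}\sum_x\mathbf 1[\text{$x$ is not observed}].
\]
As $1-2/N\le(1-1/N)^2$, its second moment under $p_*^{\otimes M}$ is at most $1+\frac1N(1-1/N)^{-M}$. If $M\le\frac14nN$, then $M\le\frac12(N-1)\ln N$, and the variance of $R$ is at most $N^{-1/2}$. The distance is then at most $\frac12N^{-1/4}<\frac13$.
\end{proof}

\subsection{Lexicographic value}
\begin{example}
For $n=2$ the lexicographic value equals the hierarchical value. For $n=3$ it uses $6$ of the $48$ linear extensions, namely
\[
\emptyset,\ 1,\ 2,\ 12,\ 3,\ 13,\ 23,\ 123
\]
and its relabelings. A new input is admitted only after all the interactions among the previous inputs.
\end{example}

An \emph{initial segment} is a coalition of the form $\{A\mid\sum_{i\in A}2^i<t\}$ with $t\in\R$. It may be empty.

\begin{proposition}\label{pro:lex}
Every initial segment is $\kappa_n$-stable, where $\kappa_n=(2n+1)2^n$.
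\end{proposition}

\begin{proof}
We use induction on $n$. For $n=0$ the space $\calF_{\calS}^\perp$ is $\R$ or $\{0\}$, and we take $c'=[c]_\delta$. Let $n\ge1$ and write $c=(c_0,c_1)$ according to the value of $x_n$.

Suppose that some member of $\calS$ contains $n$. Then $\calS$ consists of all the subsets of $V\setminus\{n\}$ and of the sets $A\cup\{n\}$ with $A\in\calS'$, where $\calS'$ is an initial segment for $n-1$ inputs. Thus $c\in\calF_{\calS}^\perp$ if, and only if, $c_0=-c_1$ and $c_1\in\calF_{\calS'}^\perp$. Trimming $c_1$ and $-c_1$ in the same way costs at most $2\kappa_{n-1}\delta\le\kappa_n\delta$.

Otherwise $\calS$ is itself an initial segment for $n-1$ inputs, and $c\in\calF_{\calS}^\perp$ if, and only if, $\bar c=c_0+c_1$ is orthogonal to $\calF_{\calS}$ on $\{0,1\}^{n-1}$. Take a $2\delta$-trimming $\bar c'$ of $\bar c$ with $\|\bar c-\bar c'\|_1\le2\kappa_{n-1}\delta$. Fix $x\in\{0,1\}^{n-1}$ and consider the rectangle with opposite corners $(0,0)$ and $([c_0(x)]_\delta,[c_1(x)]_\delta)$. The sum of coordinates is $0$ at the first corner, and it is within $2\delta$ of $\bar c(x)$ at the second. Hence it takes the value $\bar c'(x)$ on the rectangle. Starting from the second corner and moving both coordinates in the same direction, we reach a point $(c_0'(x),c_1'(x))$ of the rectangle with this sum, at $\ell_1$ distance at most $2\delta+|\bar c(x)-\bar c'(x)|$ from that corner. This defines a $\delta$-trimming $c'$ with
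\[
\|c-c'\|_1\le4\delta\,2^{n-1}+2\kappa_{n-1}\delta=\kappa_n\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
The empty predictor always receives $0$. For $A\ne\emptyset$, Lemma~\ref{lem:dual} shows that $\lex_A(v_p)$ is an average of differences $L_p(\calS\setminus\{A\})-L_p(\calS)$ in which both coalitions are initial segments up to a relabeling of inputs. Apply Proposition~\ref{pro:plugin} with $\kappa=\kappa_n$ and $\gamma=\epsilon/14$.
\end{proof}

\subsection{Hierarchical value}
First, we show that a uniformly random linear extension separates the ranks whose sizes differ by a polynomial factor. The proof uses Stanley's two poset polytopes \cite{Stanley}. The identity \eqref{eq:density} below is a geometric form of the recurrence of Edelman, Hibi, and Stanley \cite{EHS}. Estimates such as \eqref{eq:joint} are familiar for unconditional convex bodies \cite{BN}.

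\begin{proposition}\label{pro:ranks}
Let $i<j$, $n/4\le j\le n/2$, and $\binom nj\ge n^3\binom ni$. In a uniformly random linear extension of $P$, all the predictors of size at most $i$ precede all the predictors of size greater than $j$ with probability $1-o(1)$, uniformly in $i$ and $j$.
\end{proposition}

\begin{proof}
Let $\xi$ be uniform on the polytope of order-preserving maps $P\to[0,1]$. Sorting its coordinates gives a uniform linear extension. Put $\lambda_\emptyset=\xi_\emptyset$ and $\lambda_B=\xi_B-\max_{A\subsetneq B}\xi_A$ for $B\neq\emptyset$. By \cite{Stanley}, the vector $\lambda$ is uniform on the chain polytope
\[
K=\{\lambda\in[0,\infty)^P\mid\text{the sum of $\lambda$ over every maximal chain is at most }1\}.
\]
Moreover, $\xi_B$ is the largest sum of $\lambda$ over a chain in $\langle B\rangle$. All marginal densities of $\lambda$ are log-concave by Pr\'ekopa's theorem \cite{Prekopa}. They are nonincreasing in each coordinate on the nonnegative orthant, since $K$ is a down-set of that orthant.

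Write $\nu_t=\binom nt/N$. The indicator vector of the predictors of size $t$ satisfies all the chain inequalities with equality. So it lies on every facet of $K$ except for the facets $\{\lambda_A=0\}$ with $|A|=t$, from which it has distance $1$. Decomposing $K$ into pyramids with this apex, we obtain
\[
\vol_N(K)=\frac1N\sum_{|A|=t}\vol_{N-1}(K\cap\{\lambda_A=0\}).
\]
By symmetry,
\begin{equation}\label{eq:density}
\text{the density of $\lambda_A$ at $0$ equals $1/\nu_{|A|}$.}
\end{equation}

The function $s\mapsto\Pr[\lambda_A>s]$ is log-concave, so \eqref{eq:density} implies that it is at most $\exp(-s/\nu_{|A|})$. Except with probability at most $(2/e)^n$, we thus have $\lambda_A\le n\nu_{|A|}$ for all $A$. In that case
\begin{equation}\label{eq:early}
\xi_A\le n^2\nu_i\le\nu_j/n\qquad\text{whenever }|A|\le i.
\end{equation}

Now let $B$ have size $l=j+1$. Let $\Lambda\in\R^l$ list the coordinates $\lambda_A$ with $A\subset B$ and $|A|=j$, and let $g$ be the density of $\Lambda$. Log-concavity gives $g(z/2)\ge\sqrt{g(0)g(z)}$, and monotonicity gives $g(z)z_1\cdots z_l\le1$. By \eqref{eq:density}, each coordinate of $\Lambda$ has density at most $1/\nu_j$, so $\E\ln\Lambda_a\ge\ln(\nu_j/e)$. Using Jensen's inequality, we get
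\[
\frac{2^l}{\sqrt{g(0)}}\ge\int\sqrt g=\E\,g(\Lambda)^{-1/2}\ge\E\,(\Lambda_1\cdots\Lambda_l)^{1/2}\ge(\nu_j/e)^{l/2}.
\]
Therefore
\begin{equation}\label{eq:joint}
g\le g(0)\le(4e/\nu_j)^l .
\end{equation}
If $\xi_B\le\nu_j/n$, then $\Lambda\in[0,\nu_j/n]^l$, which has probability at most $(4e/n)^l$. Except with probability at most $2^n(4e/n)^{n/4}=o(1)$, every $B$ of size $j+1$, and so every larger $B$, satisfies $\xi_B>\nu_j/n$. Together with \eqref{eq:early}, this finishes the proof.
\end{proof}

The second ingredient is proved in Section~\ref{sec:constr}. We identify functions on $\calX$ with multilinear polynomials and write $\|f\|_Z=\max_{x\in Z}|f(x)|$.

\begin{proposition}\label{pro:constr}
Let $n$ be sufficiently large and $h=2\lceil n^{1/5}\rceil$. There are integers $d$ and $T$, a predictor $A_0$, a polynomial $F$ with a nonempty zero set $Z\subseteq\calX$, and a distribution $\mu$ of $(\bX,Y)$ with the following properties.
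\begin{enumerate}
\item We have $d\ge n/4$, $d+3h\le n/2-n^{9/10}/4$, and $T\ge2^{n-O(n^{9/10})}$.
\item We have $\deg F\le d+2h$, $|A_0|=d+5h/2$, and $Y=F(\bX)=\chi_{A_0}(\bX)$ almost surely under $\mu$.
\item Let $\calS_1=\{B\in P\mid |B|<d+3h,\ A_0\not\subseteq B\}$. Then every $f\in\calF_{\calS_1}$ satisfies
\begin{equation}\label{eq:key}
\bigl|\E_\mu[Yf(\bX)]\bigr|\le8^{-n}\bigl(\|f\|_Z+2^{-T}\|f\|_{\calX}\bigr).
\end{equation}
\end{enumerate}
\end{proposition}

The target has two exact descriptions, $F$ and $\chi_{A_0}$, and the first one has a lower degree. By \eqref{eq:key}, however, any useful function in $\calF_{\calS_1}$ which is moderate on $Z$ must be enormous somewhere else. A tiny amount of noise then rules out all such functions.

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Let $\omega_Z$ and $\omega$ be the uniform distributions on $Z\times\{-1,1\}$ and on $\calX\times\{-1,1\}$, respectively. Define
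\[
p=\Bigl(1-\frac1n\Bigr)\mu+\frac1n\omega_Z,\qquad p'=\Bigl(1-\frac1n-2^{-T}\Bigr)\mu+\frac1n\omega_Z+2^{-T}\omega .
\]
Their total variation distance is at most $2^{-T}$.

Let $\calS_0=\{B\in P\mid|B|\le d+2h\}$. The functions $\theta F$ with $\theta\to\infty$ and the function $(\log_2n)\chi_{A_0}$ show, respectively, that
\begin{equation}\label{eq:small}
L_p(\calS_0)\le1/n\qquad\text{and}\qquad L_{p'}(\langle A_0\rangle)=o(1).
\end{equation}
In the infimum defining $L_{p'}(\calS_1)$ it suffices to consider the functions $f$ with $\E_{p'}\ell(Yf(\bX))\le1$. By \eqref{eq:ell}, they satisfy $\|f\|_Z\le n2^{n+1}$ and $\|f\|_{\calX}\le2^{T+n+1}$. Then \eqref{eq:key} and Jensen's inequality yield
\begin{equation}\label{eq:large}
L_{p'}(\calS_1)\ge\Bigl(1-\frac1n-2^{-T}\Bigr)\,\ell\bigl(2(n+1)4^{-n}\bigr)=1-o(1).
\end{equation}

Next, we apply Proposition~\ref{pro:ranks} to the pairs
\[
(i,j)=(d+2h,\ |A_0|-1)\qquad\text{and}\qquad(i,j)=(|A_0|,\ d+3h-1).
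\]
In both cases $j-i=h/2-1$. For $t<d+3h$ we have $\binom n{t+1}/\binom nt\ge1+n^{-1/10}$, so $\binom nj/\binom ni\ge\exp(\Omega(n^{1/10}))\ge n^3$, as required. Consequently, the coalition $\calT=\calS_\pi(A_0)\setminus\{A_0\}$ of a uniform linear extension $\pi$ satisfies
\[
\calS_0\subseteq\calT\subseteq\calS_1
\]
with probability $1-o(1)$.

By Lemma~\ref{lem:dual}, the marginal contribution of $A_0$ is $L(\calT)-L(\calT\cup\{A_0\})$, and it always lies in $[0,1]$. On the event above it is at most $L_p(\calS_0)$ for $p$, and it is at least $L_{p'}(\calS_1)-L_{p'}(\langle A_0\rangle)$ for $p'$. The conclusion follows from \eqref{eq:small} and \eqref{eq:large}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
For large $n$, the numbers $\psi_{A_0}(v_p)$ and $\psi_{A_0}(v_{p'})$ differ by more than $2\epsilon$. An estimator with error $\epsilon$ then forces the total variation distance between $p^{\otimes M}$ and $p'^{\otimes M}$ to be at least $\frac13$. This distance is at most $M2^{-T}$, so $M\ge2^T/3$.
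\end{proof}

\begin{remark}
The distribution of $\pi$ entered the proof only through the event $\calS_0\subseteq\calT\subseteq\calS_1$. Hence the same lower bound holds for every random-order value whose linear extensions list the predictors by size.
\end{remark}

\section{The Construction}\label{sec:constr}
In this section we prove Proposition~\ref{pro:constr}. Most of the inputs form an \emph{address} $u$, divided into blocks. The other inputs select cells of a small grid, and each cell $c$ carries a polynomial $F_c(u)$. The zeros of $F$ will force a competing polynomial to double from one cell to the next. After a run of doublings we rewrite one block of the address and continue. The same cells can thus be used again at $2^{n-o(n)}$ different addresses.

\subsection{Variables}
Let
\[
m=\lfloor n^{1/10}\rfloor,\quad h=2\lceil n^{1/5}\rceil,\quad\tau=\lceil n^{3/5}\rceil,\quad\rho=2\lceil2\sqrt n\,\rceil,\quad r=\rho^2\ge16n.
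\]
We divide the inputs into the following disjoint groups.
\begin{itemize}
\item There are $\rho$ \emph{row variables} $\zeta_a$ and $2m\rho$ \emph{column variables} $\zeta'_b$. Each of them is a function of its own $4h$ inputs and equals $z_1+z_2+z_3+z_4-2$, where $z_1,\dots,z_4\in\{0,1\}$ are the parities of four disjoint sets of $h$ inputs. It takes all the values in $\{-2,\dots,2\}$ and has degree $h$.
\item There is a set $W$ of $5h/2$ inputs.
\item The address $u=(u_1,\dots,u_m)$ consists of $m$ blocks $u_j\in\{0,1\}^k$, where $k$ is the largest even number for which enough inputs remain.
\end{itemize}
Fewer than $2m$ inputs are left unused. The first two groups take $O(n^{4/5})$ inputs, so $mk=n-O(n^{4/5})$ and $k=(1+o(1))n^{9/10}$. Put
\[
w=k/2-\tau,\qquad d=(m-1)w.
\]
Then $d=n/2-o(n)$ and $d\le n/2-k/2$. This gives the bounds on $d$ in Proposition~\ref{pro:constr}(1).

\begin{convention}
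The blocks are indexed modulo $m$. A binary vector is identified with its support, and $u^\alpha$ is the product of the coordinates of $u$ in $\alpha$. A multilinear polynomial is \emph{homogeneous} of degree $w$ if all its monomials have degree $w$. Such a polynomial vanishes on the vectors of weight less than $w$.
\end{convention}

Each block will store a letter of a large alphabet. A letter is represented by a set of points on which no polynomial of low degree can be small unless it is small everywhere. The proof of the next lemma is in \ref{a:code}.

\begin{lemma}\label{lem:code}
There are $Q\ge2^{k-O(\tau\log n)}$ nonempty sets $\Gamma_1,\dots,\Gamma_Q\subseteq\{0,1\}^k$ and homogeneous polynomials $g_1,\dots,g_Q$ of degree $w$ such that
\begin{enumerate}
\item $g_s=1$ on $\Gamma_s$, and $g_s=0$ on $\Gamma_{s'}$ for $s'\ne s$,
\item $\|G\|_{\{0,1\}^k}\le2^{k/2}\|G\|_{\Gamma_s}$ for every $s$ and every $G$ of degree less than $h$.
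\end{enumerate}
\end{lemma}

We add an initial letter $0$, to which Lemma~\ref{lem:code} does not apply:
\[
\Gamma_0=\{z\in\{0,1\}^k\mid z_l=1\text{ for all }l>w\},\qquad g_0(z)=z_{w+1}\cdots z_{2w}.
\]
Clearly, $g_0=1$ on $\Gamma_0$. Let $J$ consist of the first $w$ inputs of each of the blocks $2,\dots,m$, and define
\[
A_0=J\cup W,\qquad\Phi_0(u)=\prod_{j=2}^m\prod_{l=1}^w(u_{j,w+l}-2u_{j,l}).
\]
Then $|J|=d$ and $|A_0|=d+5h/2$. The polynomial $\Phi_0$ is homogeneous of degree $d$, and $\Phi_0=\chi_J$ on $\Gamma_0^m$.

\subsection{The polynomial and the distribution}
Let $T=Q^{m-1}+m-1$. Then
\[
\log_2T\ge(m-1)(k-O(\tau\log n))=n-O(n^{9/10}),
\]
which completes the proof of Proposition~\ref{pro:constr}(1).

Put $s_1=\dots=s_m=0$. Let $s_{m+1},\dots,s_{T+m-1}\in\{1,\dots,Q\}$ be a de Bruijn sequence, so that the words $(s_{t+1},\dots,s_{t+m-1})$ with $m\le t\le T$ are pairwise distinct. For $1\le t\le T$, define
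\[
U_t=\{u\mid u_{t+l}\in\Gamma_{s_{t+l}}\text{ for }0\le l<m\},\qquad G_t(u)=\prod_{l=1}^{m-1}g_{s_{t+l}}(u_{t+l}).
\]
Thus $U_1=\Gamma_0^m$. For $t<T$, the conditions defining $U_t$ and $U_{t+1}$ differ only in block $t$, and $G_t=1$ on both sets.

Let $j(t)=t$ for $t<m$. For $t\ge m$, let $j(t)$ be the number in $\{m,\dots,2m-1\}$ congruent to $t$ modulo $m$. Put
\[
\Phi_j=\sum_{t:\ j(t)=j}2^{r(t-1)}G_t,\qquad1\le j<2m.
\]
If $t'\ne t$ and $j(t')=j(t)$, then $G_t$ and $G_{t'}$ test the same blocks for distinct words. By Lemma~\ref{lem:code}(1),
\begin{equation}\label{eq:Phi}
\Phi_{j(t)}=2^{r(t-1)}\quad\text{on $U_t$ and, if $t<T$, on $U_{t+1}$.}
\end{equation}

Consider a grid with $\rho$ rows and $2m\rho$ columns. Split it into $2m$ squares, numbered $0,\dots,2m-1$. Traverse square $j$ down its first column, up its second column, and so on, and call its cells $(j,1),\dots,(j,r)$ in this order. Two distinct cells are \emph{aligned} if they share a row or a column. Consecutive cells are aligned. Since $\rho$ is even, the first and the last cells of all the squares lie in the top row, so they are aligned too. We assign polynomials to the cells by
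\[
F_{(0,i)}=(2^i-1)\Phi_0,\qquad F_{(j,i)}=(2^r-1)\,2^i\,\Phi_j\quad(j\ge1).
\]
Writing $a(c)$ and $b(c)$ for the row and the column of a cell $c$, we define
\[
F=\sum_cF_c(u)\,\zeta_{a(c)}\,\zeta'_{b(c)}.
\]
Each $F_c$ is homogeneous of degree $d$. Hence $\deg F\le d+2h$, and $Z$ contains every point whose address has weight less than $d$.

Let $E_c$ be the matrix with $1$ in cell $c$ and $0$ elsewhere, and put $E_{(0,0)}=0$. Since consecutive cells are aligned, for $1\le i\le r$ there are vectors $\xi_i,\xi_i'$ with entries in $\{-2,\dots,2\}$ such that
\[
\xi_i(\xi'_i)^{\mathsf T}=E_{(0,i)}-2E_{(0,i-1)}.
\]
The distribution $\mu$ is generated as follows.
\begin{enumerate}
\item Choose independently a uniform address $u\in U_1$, uniform signs $\sigma,\sigma'\in\{-1,1\}$, and an index $i\in\{1,\dots,r\}$ with probability $2^{-i}/(1-2^{-r})$.
\item Choose the remaining inputs uniformly subject to $\zeta=\sigma\xi_i$, $\zeta'=\sigma'\xi'_i$, and $\chi_W=\sigma\sigma'$.
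\item Put $Y=\sigma\sigma'\chi_J(u)$.
\end{enumerate}
Then $\chi_{A_0}(\bX)=Y$ and
\[
F(\bX)=\sigma\sigma'\bigl((2^i-1)-2(2^{i-1}-1)\bigr)\Phi_0(u)=Y.
\]
This proves Proposition~\ref{pro:constr}(2).

\subsection{Competing polynomials}
Fix $f\in\calF_{\calS_1}$ and put $\beta=2\cdot3^n\|f\|_Z$. We will use the following observation twice.

\begin{lemma}\label{lem:low}
Let $\calN$ be a down-set of addresses and $g(u)=\sum_\alpha c_\alpha u^\alpha$. Then $\bigl|\sum_{\alpha\in\calN}c_\alpha u^\alpha\bigr|\le3^n\|g\|_{\calN}$ for every address $u$.
\end{lemma}

\begin{proof}
M\"obius inversion gives $|c_\alpha|\le2^{|\alpha|}\|g\|_{\calN}$ for all $\alpha\in\calN$, and $\sum_\alpha2^{|\alpha|}\le3^n$.
\end{proof}

The first step replaces $f$ with an expression of the same shape as $F$. It uses the symmetrization of Minsky and Papert \cite{MP}: if a polynomial in binary variables is averaged over the points with a given sum of coordinates, the result is a polynomial in that sum, of no larger degree.

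\begin{lemma}\label{lem:bilinear}
There are polynomials $f_c(u)$ of degree less than $d+h$ such that the function $f^\circ=\sum_cf_c(u)\zeta_{a(c)}\zeta'_{b(c)}$ satisfies
\[
\|f^\circ\|_Z\le\beta,\qquad\|f^\circ\|_{\calX}\le2\cdot3^n\|f\|_{\calX},\qquad\E_\mu[Yf^\circ(\bX)]=\E_\mu[Yf(\bX)].
\]
\end{lemma}

\begin{proof}
Let $\bar f(u,\zeta,\zeta')$ be the average of $f$ over all points with the given $u,\zeta,\zeta'$. Since $F$ depends only on these variables, $\|\bar f\|_Z\le\|f\|_Z$.

A character averages to zero if it meets $W$ or the unused inputs, or if it contains a nonempty proper part of one of the $h$-element parity sets. Every other character is the product of a character of $u$ and of some factors $1-2z_l$, each of which accounts for $h$ inputs. By symmetrization, $\bar f$ is a linear combination of terms $u^\alpha R(\zeta,\zeta')$, where $R$ is a monomial and
\begin{equation}\label{eq:weighted}
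|\alpha|+h\deg R<d+3h .
\end{equation}
Write $\bar f=f^-+f^+$, where $f^-$ collects the terms with $|\alpha|<d$. Applying Lemma~\ref{lem:low} to the addresses of weight less than $d$, with $\zeta,\zeta'$ fixed, we get $\|f^-\|_{\calX}\le3^n\|f\|_Z$. Define
\[
f^\circ(u,\zeta,\zeta')=\frac14\sum_{\sigma,\sigma'\in\{-1,1\}}\sigma\sigma'f^+(u,\sigma\zeta,\sigma'\zeta').
\]
By \eqref{eq:weighted}, all the terms of $f^+$ have $\deg R\le2$. Only those with $R=\zeta_a\zeta'_b$ survive in $f^\circ$, and they have $|\alpha|<d+h$. The two norm bounds follow, because the equation $F=0$ is preserved when $\zeta$ or $\zeta'$ changes sign.

It remains to compare the expectations. Flipping an input in $J$ together with $Y$ preserves $\mu$. Hence $\E_\mu[Yg(\bX)]=0$ whenever $g$ does not depend on some input in $J$. Let $B\in\calS_1$ meet $W$. If $W\subseteq B$, then $B$ misses an input in $J$, as $A_0\not\subseteq B$. Otherwise $\chi_{B\cap W}$ is a uniform sign independent of $Y$ and of the inputs outside $W$. In both cases $\E_\mu[Y\chi_B]=0$, and $\chi_B$ averages to zero as well. If $B$ is disjoint from $W$, then the conditional expectation of $\chi_B$ given $u,i,\sigma,\sigma'$ is exactly its average. Therefore $\E_\mu[Yf]=\E_\mu[Y\bar f]$.

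Each term of $f^-$ misses an input in $J$, so $\E_\mu[Yf^-]=0$. Finally, averaging over $\sigma$ and $\sigma'$ gives $\E_\mu[Yf^+]=\E_\mu[Yf^\circ]$.
\end{proof}

Choosing $\zeta,\zeta'$ with $\zeta(\zeta')^{\mathsf T}=E_c$, we see that $|f_c(u)|\le2\cdot3^n\|f\|_{\calX}$ for all $u$, and that
\begin{equation}\label{eq:zero}
|f_c(u)|\le\beta\qquad\text{whenever }F_c(u)=0.
\end{equation}
The next lemma provides two moves. One changes the cell and the other changes the address.

\begin{lemma}\label{lem:moves}
The following assertions hold for every address $u$.
\begin{enumerate}
\item If $c,c'$ are aligned and $|F_{c'}(u)|=2|F_c(u)|$, then $|f_c(u)|\le\frac12(|f_{c'}(u)|+\beta)$.
\item Let $c$ lie in square $j\ge1$, and let $1\le s\le Q$. Then
\[
|f_c(u)|\le2^n\max_{u'}|f_c(u')|+6^n\beta,
\]
where $u'$ ranges over the addresses obtained from $u$ by replacing block $j$ with an element of $\Gamma_s$.
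\end{enumerate}
\end{lemma}

\begin{proof}
1. Both matrices $2E_c\pm E_{c'}$ have the form $\zeta(\zeta')^{\mathsf T}$ with entries of $\zeta,\zeta'$ in $\{-2,\dots,2\}$. For one of the signs we have $F=2F_c(u)\pm F_{c'}(u)=0$. For that sign, $|2f_c(u)\pm f_{c'}(u)|\le\beta$.

2. Let $\calN$ be the down-set of addresses in which some block other than $j$ has weight less than $w$. The polynomial $F_c$ vanishes on $\calN$. By \eqref{eq:zero} and Lemma~\ref{lem:low}, the monomials of $f_c$ indexed by $\calN$ contribute at most $3^n\beta$ in absolute value at every address. Each remaining monomial has degree at least $(m-1)w=d$ outside block $j$, and so it has degree less than $h$ in block $j$. Fix the other blocks and apply Lemma~\ref{lem:code}(2) to the remaining part of $f_c$. This gives
\[
|f_c(u)|\le3^n\beta+2^{k/2}\Bigl(\max_{u'}|f_c(u')|+3^n\beta\Bigr).
\]
The assertion follows since $1+2^{k/2}\le2^n$.
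\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:constr}(3)]
Put $R_t=\|f_{(j(t),1)}\|_{U_t}$. Let $t<T$ and $u'\in U_{t+1}$. Consecutive cells in the sequence
\[
(j(t),1),\ (j(t),2),\ \dots,\ (j(t),r),\ (j(t+1),1)
\]
are aligned, and $F_c(u')$ doubles at each of the $r$ steps. For the last step this follows from \eqref{eq:Phi}. Applying Lemma~\ref{lem:moves}(1) $r$ times, we get
\[
|f_{(j(t),1)}(u')|\le\beta+2^{-r}R_{t+1}.
\]
Replacing block $t$ of an address in $U_t$ with an element of $\Gamma_{s_{t+m}}$ produces an address in $U_{t+1}$, and $s_{t+m}\ge1$. Hence Lemma~\ref{lem:moves}(2) yields
\[
R_t\le2^n(\beta+2^{-r}R_{t+1})+6^n\beta\le\tfrac12R_{t+1}+2\cdot6^n\beta .
\]
By iteration, $R_1\le4\cdot6^n\beta+2^{1-T}R_T$. On $U_1$ we have $|F_{(1,1)}|=2|F_{(0,r)}|$, so one more use of Lemma~\ref{lem:moves}(1) gives
\begin{equation}\label{eq:end}
\|f_{(0,r)}\|_{U_1}\le3\cdot6^n\beta+2^{-T}R_T\le6\cdot18^n\bigl(\|f\|_Z+2^{-T}\|f\|_{\calX}\bigr).
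\end{equation}
Finally, put $f_{(0,0)}=0$. By Lemma~\ref{lem:bilinear} and the definition of $\mu$,
\begin{align*}
\E_\mu[Yf(\bX)]&=\frac1{1-2^{-r}}\,\E_u\Bigl[\chi_J(u)\sum_{i=1}^r2^{-i}\bigl(f_{(0,i)}(u)-2f_{(0,i-1)}(u)\bigr)\Bigr]\\
&=\frac1{2^r-1}\,\E_u\bigl[\chi_J(u)f_{(0,r)}(u)\bigr],
\end{align*}
where $u$ is uniform on $U_1$. Since $r\ge16n$, the inequality \eqref{eq:key} follows from \eqref{eq:end}.
\end{proof}

\section{Conclusions}\label{sec:concl}
The hierarchical and the lexicographic values both satisfy Linearity, Efficiency, Positivity, Symmetry, and Null player axiom, and they agree for two inputs. Nevertheless, for binary variables the first has a doubly exponential sample complexity, while the second is within a factor $O(n)$ of the optimum over all sharing values at any fixed accuracy. This gives a statistical criterion for choosing among the solutions of the information decomposition problem. It also shows that better numerical methods cannot make the hierarchical value estimable from $2^{O(n)}$ observations for all distributions.

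Our lower bound for the hierarchical value is asymptotic and concerns the worst case. It does not exclude accurate estimation for a few inputs or under regularity assumptions on $p$. Note also that the lexicographic value defines a different decomposition and is not an approximation of the hierarchical value. The separation does not depend on measuring the error coordinatewise. The lower bound holds a fortiori for the sum of errors over all predictors, and the proof of Theorem~\ref{thm:main}(2) with $\epsilon2^{-n}$ in place of $\epsilon$ still gives $2^{O(n)}$ observations.

Several problems remain open. We do not know whether some random-order value can be estimated from $O(n2^n)$ observations, nor which random-order values can be estimated from $2^{O(n)}$ observations. Our upper bounds use binary state spaces, and the best value for larger state spaces is unknown.

\appendix
\section{The alphabet of a block}\label{a:code}
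We prove Lemma~\ref{lem:code} by standard random coding arguments. Recall that $k=(1+o(1))n^{9/10}$, $\tau=\lceil n^{3/5}\rceil$, and $w=k/2-\tau$. Put $b=\lceil2h\log_2k\rceil+2$, so that $b=O(n^{1/5}\log n)$.

Let $C$ be the image of a uniformly random linear map $\mathbb F_2^b\to\mathbb F_2^k$. A given nonzero vector is orthogonal to $C$ with probability $2^{-b}$. There are at most $k^{2h}$ nonzero vectors of weight at most $2h$, so with probability at least $\frac34$ none of them is orthogonal to $C$. By Hoeffding's inequality, the probability that some nonzero vector is mapped to a vector of weight at most $4\tau$ is at most $2^be^{-k/4}=o(1)$. We can therefore fix a linear code $C$ with $2^b$ elements, minimum distance greater than $4\tau$, and dual distance greater than $2h$.

Let $\Gamma$ be any coset of $C$. Every nontrivial character of degree at most $2h$ has mean zero on $\Gamma$. If $\deg G<h$, then $G^2$ has the same mean on $\Gamma$ as on the whole cube. Hence $\max G^2\le2^k\|G\|_\Gamma^2$, which is the second assertion of the lemma.

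We choose the cosets $\Gamma_1,\Gamma_2,\dots$ one at a time. A random coset contains a vector with weight outside $[k/2-\tau,k/2+\tau]$ with probability at most $2^{b+1}e^{-2\tau^2/k}$. This is less than $\frac12$, because $\tau^2/k=(1+o(1))n^{3/10}$. A random coset comes within distance $4\tau$ of a given coset with probability at most $2^{b-k}(k+1)^{4\tau}$. We can thus choose
\[
Q=\bigl\lfloor2^{k-b-1}(k+1)^{-4\tau}\bigr\rfloor\ge2^{k-O(\tau\log n)}
\]
disjoint cosets such that all the vectors in their union have weights in $[k/2-\tau,k/2+\tau]$ and pairwise distances greater than $4\tau$.

For each vector $z$ in this union, choose a $w$-element subset $\alpha(z)$ of its support. If $z'$ is in the union and contains $\alpha(z)$, then both $z$ and $z'$ are within distance $2\tau$ of $\alpha(z)$, so $z'=z$. Therefore the polynomials
\[
g_s(x)=\sum_{z\in\Gamma_s}x^{\alpha(z)},\qquad1\le s\le Q,
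\]
satisfy the first assertion.\qed

\end{document}
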